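# Explaining a GNN with One Mask: Sharp Guarantees from Edge Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

An edge-mask explanation of a graph neural network (GNN) may use a separate mask in each layer, or one mask on the input graph. We ask how much of the best layerwise logit a single mask can retain, and whether edge gradients suffice to find such a mask. We answer both questions for node classification with $L$-layer linear GNNs on arbitrary graphs. For the predicted class, the worst-case fraction is $(1+o(1))/(eL)$. A closed-form mask attains it after one backward pass, using the signs of the *divergence* of the edge gradients. Rules that weight each edge according to its own gradient achieve only $(1+o(1))/(2L^2)$, and a softened version of the Positive Gradients heuristic is asymptotically the best such rule. Finally, the best input-level logit is NP-hard to approximate within a factor linear in $L$. Hence, unless $\mathsf P=\mathsf{NP}$, no efficient explainer improves on the guarantee of one backward pass by more than an absolute constant.

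## 1 Introduction

Perturbation-based explainers such as GNNExplainer [18] search for edge weights under which a trained GNN is confident in its prediction. He, Rafiey, Mishne, and Wang [7] recently related this search to edge gradients. They separate *input-level* explanations, in which all layers share one mask, from *layerwise* explanations, in which each layer has its own. For one linear layer the two settings agree, and it is optimal to keep exactly the edges with positive gradient. Their experiments show that this *Positive Gradients* heuristic still resembles GNNExplainer in deeper networks.

Beyond one layer, their analysis treats the two settings separately and considers one edge at a time. However, an edge can carry evidence for the prediction in one layer and against it in another. A layerwise mask can separate these roles, while an input-level mask cannot. This raises our question: *how much evidence is lost by using one mask, and how much of the remainder can be found from edge gradients?*

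We work with the linear model and the unregularized objective of [7]. Our contributions are the following:

1. We show that one mask always retains a $1/(e(L+1))$ fraction of the best layerwise logit for the predicted class. The mask, which we call *Positive Divergence*, is an explicit function of the edge gradients. The constant is asymptotically sharp, even on complete graphs (Section 4).
2. We show that Positive Gradients can reverse the prediction, but that replacing its zeros by $e^{-2/L^2}$ retains a $(1-o(1))/(2L^2)$ fraction. No edge-by-edge transformation of gradients or occlusion scores has an asymptotically better guarantee (Section 5).
3. We prove that the optimal polynomial-time approximation factor for the input-level problem is $\Theta(L)$, assuming $\mathsf P\ne\mathsf{NP}$. Reversing the target class makes the problem exponentially hard to approximate (Section 6).

## 2 Related Works

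Input-level masks were introduced in GNNExplainer [18]. GraphMask [15] learns a mask per layer, while GNN-LRP [16] and FlowX [5] score walks in the computation graph. EiG-Search [10] ranks the edges and tests each prefix of the ranking. The closest work to ours is [7], whose Proposition 4.1 solves the one-layer problem. Its Proposition 4.2 finds the best weight for a single edge whose gradient keeps its sign as that weight varies. We optimize all edges jointly, at any depth, with no such hypothesis.

Several works study the complexity of explanation. Sandrock, Gärtner, and Malhotra [14] classify exact sufficient-reason and counterfactual queries for fixed nonlinear GNNs. Hardness results and approximation algorithms are also known for objectives built from influence and diversity scores [3, 19]. For linear models, Pereira et al. [13] decompose the logit over source nodes, and Tomeh and Attali [17] optimize a margin over freely reweighted messages by linear programming. Bojchevski and Günnemann [2] optimize PageRank-based logits over edge perturbations by policy iteration. We know of no earlier bound on the gap between shared and layerwise masks, and no approximation threshold in terms of depth for the masked logit.

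Two of our tools are familiar. Lemma 4.1 is a conservation law of the kind used in relevance propagation [1]. Our mask uses node potentials that cancel along walks, as in Johnson's shortest-path reweighting [9] and the rescaling invariance of neural networks [12]. That masking shrinks messages with depth is also studied in [11].

## 3 Preliminaries

### 3.1 Graph Neural Networks

Let $G=(V,E)$ be a finite directed graph, possibly with self-loops, and let $v$ be the target node. As in [7], the two directions of an undirected edge are masked separately. Each edge has a fixed coefficient $a_{ij}>0$. Sum aggregation has $a_{ij}=1$. Degree normalization is also covered, provided it is not recomputed after masking (see [4] for this distinction).

Given masks $\omega^{(1)},\dots,\omega^{(L)}\in[0,1]^E$, a linear GNN computes
$$x_j^{(\ell)}=\sum_{(i,j)\in E}a_{ij}\,\omega_{ij}^{(\ell)}W^{(\ell)}x_i^{(\ell-1)},\qquad z=x_v^{(L)}\in\mathbb R .$$
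The probability of the class to be explained is the sigmoid of the logit $z$.

Call $c_u=W^{(L)}\cdots W^{(1)}x^{(0)}_u$ the *score* of node $u$. For a walk $\pi=(e_1,\dots,e_L)$ from $u$ to $v$, put $w_\pi=c_u\prod_\ell a_{e_\ell}$. Expanding the layers gives
$$z=\sum_\pi w_\pi\prod_{\ell=1}^L\omega^{(\ell)}_{e_\ell}.\tag{1}$$
The *relevance* $R_u$ is the sum of $w_\pi$ over the walks starting at $u$. All these terms have the sign of $c_u$. The positive and negative evidence are
$$P=\sum_u\max(R_u,0),\qquad N=\sum_u\max(-R_u,0).$$
We assume $P>0$. The unmasked logit is $z_0=P-N$, so $z_0\ge0$ when we explain the predicted class.

All our linear examples have $a_{ij}=1$. They are realized by the fixed width-one network with every $W^{(\ell)}=1$, whose input features are the scores.

### 3.2 Explanation Methods

**GNNExplainer [18].** Without regularization, minimizing the cross-entropy is equivalent to maximizing $z$. Write $z(\omega)$ for the logit when every layer uses $\omega$, and let
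$$\mathrm{OPT}=\max_{\omega\in[0,1]^E}z(\omega).$$

**Layerwise GNNExplainer [7, 15].** Here the $L$ masks vary independently, and the optimum is exactly $P$. Indeed, (1) is at most $P$. Equality holds if we delete the first-layer edges leaving nodes of negative score and keep everything else. In particular, $\mathrm{OPT}\le P$.

**Positive Gradients [7].** The input-level edge gradient is $g_e=\partial z/\partial\omega_e$, evaluated at the all-ones mask. Positive Gradients sets $\omega_e=1$ if $g_e>0$ and $\omega_e=0$ otherwise.

## 4 Connecting Input-level and Layerwise Explanations

### 4.1 Positive Divergence

We begin by reading the edge gradients as a flow, with divergence
$$\operatorname{div}g(u)=\sum_{(u,j)\in E}g_{uj}-\sum_{(i,u)\in E}g_{iu}.$$

**Lemma 4.1.** *We have $\sum_e g_e=Lz_0$ and $\operatorname{div}g(u)=R_u-z_0\mathbf 1\{u=v\}$.*

Thus $g$ and $L$ determine the indicators $s_u=\mathbf 1\{R_u>0\}$ in $O(|V|+|E|)$ time. For $t\in[0,1]$, we define the *Positive Divergence* mask by
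$$\omega^t_{ij}=t^{\,1-s_i+s_j},\tag{2}$$
with $0^0=1$. Its entries are $1$, $t$, or $t^2$.

To state its guarantee, define for integers $k\ge1$ and reals $r\geq 0$
$$\kappa_k=\frac{(k-1)^{k-1}}{k^k},\qquad 
\psi_k(r)=\max_{0\le t\le1}t^{k-1}(1-rt)=\begin{cases}1-r,&r\le1-1/k,\\ \kappa_k\,r^{1-k},&r>1-1/k.\end{cases}$$
Note that $\kappa_k\ge1/(ek)$ and $\kappa_k\sim1/(ek)$.

**Theorem 4.2.** *Let $L'=L+s_v$. On every graph,*
$$z(\omega^t)=t^{L'-1}(P-tN),\qquad\text{so}\qquad \max_t z(\omega^t)=P\,\psi_{L'}(N/P).$$
*If $z_0\ge0$, then $t=1-1/L'$ gives*
$$z(\omega^t)\ge\kappa_{L'}P\ge\frac{P}{e(L+1)}.$$

We prove both statements in Appendix A.1. The mask damps every walk, but each negative walk is damped exactly once more than each positive walk, whatever its route. For $L=1$ on a graph without self-loops, we get $t=0$ and (2) is Positive Gradients on the edges into $v$. Theorem 4.2 therefore extends Proposition 4.1 of [7] to every depth.

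### 4.2 Sharpness

The loss in Theorem 4.2 is forced by sharing the mask, as we show in Appendix A.2.

**Theorem 4.3.**

*(a) For every $L\ge1$ and $r\ge0$, there is a two-node instance with $s_v=0$, $N/P=r$, and $\mathrm{OPT}=P\,\psi_L(r)$.*

*(b) As $L\to\infty$, there are instances on simple undirected complete graphs with $z_0>0$ and $\mathrm{OPT}\le(1+o(1))P/(eL)$.*

Consequently, the infimum of $\mathrm{OPT}/P$ for the predicted class lies between $\kappa_{L+1}$ and $\kappa_L$. It is exactly $\kappa_L$ among instances with $R_v\le0$.

### 4.3 Subgraphs and Multiple Classes

The mask (2) can be rounded to a subgraph when negative walks rarely repeat edges. Let $\operatorname{rep}(\pi)$ be $L$ minus the number of distinct edges of $\pi$, and let $D=\sum_{w_\pi<0}|w_\pi|\operatorname{rep}(\pi)$.

**Corollary 4.4.** *Suppose $z_0\ge0$ and $t=1-1/L'$. Keeping each edge $e$ independently with probability $\omega_e^t$ gives expected logit at least $\kappa_{L'}P-2D/L'$. If $G$ has no directed cycle of length less than $L$, a subgraph with logit at least $\kappa_{L'}P$ can be found in deterministic polynomial time.*

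With several classes, $z$ is a vector. The margin of class $y$ is $z_y-\max_{k\ne y}z_k$.

**Corollary 4.5.** *For the predicted class of a multiclass linear GNN, an input-level mask with at least $\kappa_{L+1}$ times the best layerwise margin can be found in polynomial time.*

Both corollaries are proved in Appendix A.3.

## 5 Guarantees for Positive Gradients

Positive Divergence combines the gradients of adjacent edges. We now determine what can be done without combining them.

Call a mask *entrywise* if $\omega_e=f(g_e)$ for some function $f:\mathbb R\to[0,1]$. The function may be chosen with full knowledge of the instance, so this class includes every thresholding and normalization of the gradients.

**Theorem 5.1.** *Let $L\ge2$ and $z_0\ge0$. Set $\omega_e=1$ if $g_e>0$, and $\omega_e=e^{-2/L^2}$ otherwise. Then*
$$z(\omega)\ge e^{-2/L}\bigl(1-e^{-1/(2L^2)}\bigr)P=\frac{1-O(1/L)}{2L^2}\,P.$$

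**Theorem 5.2.** *For every $L\ge4$ and $\varepsilon>0$, there is an acyclic instance with $z_0>0$ and $\mathrm{OPT}\ge P/2$ on which:*

*(a) every entrywise mask satisfies*
$$z(\omega)\le\Bigl(\frac1{8(\lfloor L/2\rfloor-1)^2}+\varepsilon\Bigr)P;$$

*(b) Positive Gradients has logit at most $-(1/2-\varepsilon)P$, although every edge gradient is nonzero and stays constant as that edge's weight varies.*

The proofs are in Appendices A.4 and A.5. Together they show that the best entrywise guarantee is $(1+o(1))/(2L^2)$, and that gradient signs already attain it. By part (b), the hypothesis of Proposition 4.2 in [7] can hold at every edge while the simultaneous update reverses the prediction.

**Remark 5.3.** On an acyclic graph, each monomial of $z(\omega)$ is a product of $L$ distinct variables. The occlusion score of $e$ is then $g_e$. Its Shapley value and its integrated gradient from the zero mask are both $g_e/L$. Theorem 5.2 therefore applies to these attributions too.

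## 6 Limits of Other Methods

### 6.1 Polynomial-Time Explainers

Since $\mathrm{OPT}\le P$, Positive Divergence approximates $\mathrm{OPT}$ within a factor $e(L+1)$ for the predicted class. Theorem 4.3 leaves open whether an iterative method could come much closer to $\mathrm{OPT}$. We rule this out in the worst case.

**Theorem 6.1.** *The following hold for the fixed width-one linear GNN of depth $L$.*

*(a) For $L\ge6$, it is NP-hard to approximate $\mathrm{OPT}$ within any factor smaller than*
$$1+\frac{\lfloor(L-1)/5\rfloor}{24},$$
*a quantity that exceeds $L/120$. This holds on acyclic graphs with $z_0>0$.*

*(b) For sufficiently large $L$, it is NP-hard to approximate $\mathrm{OPT}$ within a factor $2^{\Omega(L)}$ on instances with $1<N/P\le49/48$.*

*(c) For $L\ge10$, the best logit of a binary mask is NP-hard to approximate within any constant factor, even when $z_0>0$.*

We give the proof in Appendix A.6. Part (a) matches Theorem 4.2 up to an absolute constant. On acyclic graphs, Corollary 4.4 gives the same threshold for subgraphs, while part (c) shows that no threshold depending only on $L$ exists for subgraphs of general graphs.

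Part (b) concerns the proposal in [7] to find negative evidence by reversing the target class, which makes $N>P$. Theorem 4.2 then gives the factor $e(L+1)(N/P)^L$. The threshold on the instances of part (b) is therefore $2^{\Theta(L)}$.

### 6.2 Nonlinear Networks and Sparse Masks

Our lower bound on $\mathrm{OPT}$ uses linearity and imposes no sparsity budget. Neither condition can simply be dropped (Appendix A.7).

**Proposition 6.2.** *Even with $z_0\ge0$, the ratio of the best input-level logit to the best layerwise logit can be arbitrarily small in each of these settings:*

*(a) two-layer GNNs with ReLU activation after the first layer;*

*(b) linear GNNs of any fixed depth $L\ge2$, when the entries of the mask (of all masks, in the layerwise case) must sum to at most $L$.*

## 7 Conclusion

For the predicted class of a linear GNN, sharing one mask across layers loses a factor asymptotic to $eL$ in the worst case. The divergence of the edge gradients gives a mask that meets this bound, and its approximation factor is optimal up to a constant. Using each gradient separately loses a factor asymptotic to $2L^2$.

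These are worst-case statements about the unregularized node-level objective. Our masks are dense, and we have not tested their usefulness as explanations on real data. The leading constant of the approximation threshold remains open between $1/120$ and $e$. We also leave open the case where both directions of an undirected edge must receive the same weight.

## References

[1] S. Bach et al. On pixel-wise explanations for non-linear classifier decisions by layer-wise relevance propagation. *PLoS ONE*, 2015.

[2] A. Bojchevski and S. Günnemann. Certifiable robustness to graph perturbations. *NeurIPS*, 2019.

[3] T. Chen et al. View-based explanations for graph neural networks. arXiv:2401.02086.

[4] R. M. Di Mauro, M. Grassia, and G. Mangioni. What does it mean to remove an edge? Intervention-aware fidelity for graph neural network explanations. arXiv:2611.04751.

[5] S. Gui et al. FlowX: Towards explainable graph neural networks via message flows. arXiv:2206.12987.

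[6] J. Håstad. Some optimal inapproximability results. *J. ACM* 48(4), 2001.

[7] J. He, A. Rafiey, G. Mishne, and Y. Wang. Explaining GNN explanations with edge gradients. *KDD*, 2025. arXiv:2508.01048.

[8] W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA* 58, 1963.

[9] D. B. Johnson. Efficient algorithms for shortest paths in sparse networks. *J. ACM* 24(1), 1977.

[10] S. Lu et al. EiG-Search: Generating edge-induced subgraphs for GNN explanation in linear time. *ICML*, 2024.

[11] Z. Luo et al. NICE: Scale-stable perturbations for graph neural network explanations via noise corruption. arXiv:2608.16038.

[12] B. Neyshabur, R. Salakhutdinov, and N. Srebro. Path-SGD: Path-normalized optimization in deep neural networks. *NeurIPS*, 2015.

[13] T. Pereira et al. Distill n' Explain: Explaining graph neural networks using simple surrogates. arXiv:2303.10139.

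[14] C. Sandrock, T. Gärtner, and S. Malhotra. On the computational complexity of explaining graph neural networks. arXiv:2612.18457.

[15] M. S. Schlichtkrull, N. De Cao, and I. Titov. Interpreting graph neural networks for NLP with differentiable edge masking. *ICLR*, 2021.

[16] T. Schnake et al. Higher-order explanations of graph neural networks via relevant walks. *IEEE TPAMI*, 2022.

[17] N. Tomeh and H. Attali. Local evidence and geometric readout repair in trained GNNs. arXiv:2609.27092.

[18] R. Ying, D. Bourgeois, J. You, M. Zitnik, and J. Leskovec. GNNExplainer: Generating explanations for graph neural networks. *NeurIPS*, 2019.

[19] SliceGX: Layer-wise GNN explanation with model-slicing. arXiv:2506.17977.

## A Proofs

In all constructions, added paths are directed and have new interior nodes. Unspecified scores are zero. The *mask weight* of a walk is the product of the mask entries along it, with multiplicity.

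### A.1 Proofs of Lemma 4.1 and Theorem 4.2

Let $n_e(\pi)$ count the uses of edge $e$ by $\pi$. Differentiating (1) gives
$$g_e=\sum_\pi w_\pi n_e(\pi).\tag{3}$$
For a walk from $u$ to $v$, the counts $n_e(\pi)$ sum to $L$ and have divergence $\mathbf 1_u-\mathbf 1_v$. Multiplying by $w_\pi$ and summing proves Lemma 4.1.

Along the same walk, the exponents in (2) sum to $L-s_u+s_v=L'-s_u$. Hence walks with $w_\pi>0$ have mask weight $t^{L'-1}$, and walks with $w_\pi<0$ have mask weight $t^{L'}$. This gives the formula for $z(\omega^t)$. If $N\le P$, it is at least $t^{L'-1}(1-t)P$, which equals $\kappa_{L'}P$ at $t=1-1/L'$. ∎

### A.2 Proof of Theorem 4.3

**(a)** Take nodes $p,v$ with scores $1,-r$, and edges $(p,v),(v,v)$. Then
$$z(\omega)=\omega_{vv}^{L-1}(\omega_{pv}-r\omega_{vv}).$$
Here $P=1$ and $N=r$, and the maximum is $\psi_L(r)$.

**(b)** Let $L\ge4$. In the complete graph on $n$ nodes, give one node $p\ne v$ score $n$, and all other nodes score $-1$. Of the $(n-1)^L$ walks ending at $v$, exactly $((n-1)^L-(-1)^L)/n$ start at $p$. Thus
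$$P=(n-1)^L-(-1)^L,\qquad z_0=P/n-(-1)^L,$$
and $z_0>0$ for large $n$.

Fix a mask, and put $\omega_{uu}=0$. Let $n^km_k$ be the total mask weight of the length-$k$ walks ending at $v$, so that $m_k\le1$. The length-$L$ walks from $p$ have total mask weight at most $n^{L-1}m_{L-1}$. Therefore
$$z(\omega)\le(n+1)n^{L-1}m_{L-1}-n^Lm_L\le n^L\bigl(m_{L-1}-m_L+1/n\bigr).\tag{4}$$

Let $X_0=v$, and let $X_1,X_2,\dots$ be independent uniform nodes. Given these nodes, let step $k$ succeed independently with probability $\omega_{X_kX_{k-1}}$. Then $m_{L-1}-m_L$ is the probability that the first failure occurs at step $L$. From step 2 onward the outcomes form a stationary sequence. Blocks of steps separated by at least one step are mutually independent, since they involve disjoint sets of the $X_k$.

Put $h=\lfloor\sqrt L\rfloor$. In the stationary sequence, let $\sigma$ be the probability that $h-1$ consecutive steps all succeed. Let $q_j$ be the probability that, among $j$ consecutive steps, exactly the last one fails. By stationarity $q_j$ is nonincreasing, and $q_1+\dots+q_{h-1}=1-\sigma$. Hence $q_{h-1}\le(1-\sigma)/(h-1)$.

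Place $h$ blocks of $h-1$ steps, separated by single steps, so that the last block ends at step $L$. They span $h^2-1\le L-1$ steps, so they avoid step 1. By independence,
$$m_{L-1}-m_L\le\sigma^{h-1}\,\frac{1-\sigma}{h-1}\le\frac{\kappa_h}{h-1}.$$
Now (4) gives
$$\limsup_{n\to\infty}\frac{\mathrm{OPT}}P\le\frac{\kappa_h}{h-1}=\frac{1+o(1)}{eL}.\qquad∎$$

### A.3 Proofs of Corollaries 4.4 and 4.5

For Corollary 4.4, a walk survives the rounding with probability equal to the product of the entries on its *distinct* edges. This is at least its mask weight. Since all entries are at least $t^2$, the excess is at most
$$1-t^{2\operatorname{rep}(\pi)}\le2\operatorname{rep}(\pi)/L'.$$
Apply the lower bound to positive walks and the upper bound to negative walks. Theorem 4.2 then gives the first claim.

If there is no directed cycle shorter than $L$, no length-$L$ walk repeats an edge. Then $z$ is affine in each mask entry. We can replace the entries of $\omega^t$ one at a time by the better of $0$ and $1$, without decreasing $z$.

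For Corollary 4.5, the scores and relevances are vectors, and every walk from $u$ contributes a nonnegative multiple of $c_u$. So every layerwise mask produces a logit vector $Z(\xi)=\sum_u\xi_uR_u$ with $\xi\in[0,1]^V$. Conversely, every such $\xi$ is realized by masking the first layer. A maximizer $\xi$ of the margin can thus be found by linear programming.

Put $t=L/(L+1)$, $d_u=t+(1-t)\xi_u$, and $\omega_{ij}=td_i/d_j\in[t^2,1]$. The products in (1) telescope, giving
$$z(\omega)=\frac{t^L}{d_v}\bigl(tz_0+(1-t)Z(\xi)\bigr).$$
The margin is concave and positively homogeneous, and it is nonnegative at $z_0$ and $Z(\xi)$. Since $d_v\le1$, the margin of $z(\omega)$ is at least $t^L(1-t)=\kappa_{L+1}$ times that of $Z(\xi)$. ∎

### A.4 Proof of Theorem 5.1

Rescale so that $P=1$ and $N=1-z_0$, and put $\theta=2/L^2$. Let $Y(\pi)\in[0,L]$ count the steps of $\pi$ on edges with $g_e\le0$. The mask weight of $\pi$ is $e^{-\theta Y(\pi)}$. If $N=0$, then $z(\omega)\ge e^{-2/L}$ and we are done.

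Otherwise, let $\mu_+$ and $\mu_-$ be the means of $Y$ over the positive and the negative walks, each sampled in proportion to $|w_\pi|$. By (3),
$$S:=\sum_{g_e\le0}|g_e|=N\mu_--\mu_+\le\mu_--\mu_+.$$
Lemma 4.1 gives
$$1-z_0\le\sum_us_u\operatorname{div}g(u)=\sum_{(i,j)\in E}(s_i-s_j)g_{ij}\le\sum_e|g_e|=Lz_0+2S.$$
Hence $\mu_--\mu_+\ge(1-(L+1)z_0)/2$.

Hoeffding's lemma [8] states that a random variable $Y\in[0,L]$ satisfies $\mathbb Ee^{-\theta Y}\le\exp(-\theta\,\mathbb EY+\theta^2L^2/8)$. Apply it to the negative walks, and apply Jensen's inequality to the positive walks. Using $N\le e^{-z_0}$, we get
$$z(\omega)\ge e^{-\theta\mu_+}\Bigl(1-\exp\bigl[-z_0-\theta(\mu_--\mu_+)+\theta^2L^2/8\bigr]\Bigr).$$
Since $L\ge2$, the expression in square brackets is at most
$$-z_0\Bigl(1-\frac{L+1}{L^2}\Bigr)-\frac1{2L^2}\le-\frac1{2L^2}.$$
Finally, $e^{-\theta\mu_+}\ge e^{-2/L}$. ∎

### A.5 Proof of Theorem 5.2

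First let $L=2m+2$ with $m\ge1$. Choose an integer $K\ge3$, and put $B=2K-1$ and $\gamma=2-2/K$.

Join a node $u_1$ to a node $u_2$ by a *short* path of $m$ edges and a *long* path of $m+1$ edges. Join $u_2$ to $v$ in the same way. Give $u_1$ score $-(B-\gamma)$. Add $K$ *middle* nodes of score $2-1/K$, each with an edge to $u_1$. Each middle node receives edges from two new *leaves* of score $-1$.

The length-$L$ walks with nonzero weight are as follows.

| Start | Route from $u_1$ to $v$ | Total weight |
|---|---|---|
| $u_1$ | long, long | $-(B-\gamma)$ |
| middle nodes | short, long | $B$ |
| middle nodes | long, short | $B$ |
| leaves | short, short | $-(B+1)$ |

Thus $P=2B$ and $z_0=\gamma-1>0$. Deleting the first long path and the second short path gives logit $B=P/2$.

By (3), the edges of the long paths and the edges into $u_1$ have gradient $\gamma$. The edges of the short paths and the edges out of leaves have gradient $-1$. An entrywise mask gives these two classes weights $\alpha$ and $\beta$, respectively. Its logit is
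$$\begin{aligned}z&=-(B-\gamma)\alpha^{2m+2}+2B\alpha^{m+2}\beta^m-(B+1)\alpha\beta^{2m+1}\\&\le2+B\bigl[(\alpha-\beta)\alpha\beta^{2m}-\alpha^2(\alpha^m-\beta^m)^2\bigr].\end{aligned}$$
If $\alpha\le\beta$, the bracket is nonpositive. Otherwise put $x=\alpha-\beta$. Since $\alpha(\alpha^m-\beta^m)\ge m\beta^mx$, the bracket is at most
$$\beta^{2m}(x-m^2x^2)\le\frac1{4m^2}.$$
Hence $z/P\le1/B+1/(8m^2)$.

Positive Gradients has $\alpha=1$ and $\beta=0$, so its logit is $-(B-\gamma)$. The graph is acyclic, so no edge's gradient depends on its own weight. Taking $K$ large proves both parts for even $L$.

For odd $L$, append an edge from $v$ to a new target. This edge has gradient $z_0>0$ and leaves the other gradients unchanged. Its mask entry multiplies the logit by a number in $[0,1]$, which is $1$ for Positive Gradients. Both conclusions persist. ∎

### A.6 Proof of Theorem 6.1

We use Håstad's theorem [6]. Consider a system of $m$ linear equations over $\mathbb F_2$, each in three distinct variables. For every fixed $0<\delta<1/4$, it is NP-hard to distinguish systems in which some assignment satisfies at least $(1-\delta)m$ equations from those in which none satisfies more than $(1/2+\delta)m$.

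By conditional expectations, we can find an assignment satisfying $m_0\ge m/2$ equations. After complementing variables, it is the all-ones assignment. If $m_0>(1/2+\delta)m$, the instance is already decided. Writing $\operatorname{sat}(x)$ for the number of equations satisfied by $x$ and $\Delta=\max_x\operatorname{sat}(x)-m_0$, it is therefore NP-hard to distinguish
$$\Delta\ge(1/2-2\delta)m\qquad\text{from}\qquad0\le\Delta\le\delta m.\tag{5}$$
By repeating equations, we may assume that $m$ exceeds any given constant. Put $M=12m$.

**Lemma A.1.** *In polynomial time one can build an acyclic graph $H$ with scores, with a sink $\rho$, and with no walk of more than nine edges, such that the depth-five logit $Q(\omega)$ at $\rho$ satisfies*
$$Q(\mathbf 1)=M,\qquad\max_\omega Q(\omega)=M+\Delta.$$

*Proof.* The indicator of an equation is the sum of the indicators of four conjunctions of three literals. For each such conjunction $C$, let $S(x)$ be the sum of its literals. We create pairs $(b_j,S_j)$, each consisting of a threshold and a sum of three literals.

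- If $S(\mathbf 1)=3$, create $(2,S)$. Note that $\max(2,S)=2+\mathbf 1_C$.
- Otherwise, create $(1,3-S)$ and $(0,S)$. Here $3-S$ is the sum of the complementary literals, and $\max(1,3-S)+\max(0,S)=3+\mathbf 1_C$.

In both cases $C$ contributes $3+\mathbf 1_C(x)-\mathbf 1_C(\mathbf 1)$. Hence, for Boolean $x$,
$$\sum_j\max(b_j,S_j(x))=M+\operatorname{sat}(x)-m_0.\tag{6}$$
Moreover, $S_j(\mathbf 1)\ge b_j$ for every $j$, so $\sum_jS_j(\mathbf 1)=M$.

For each variable $i$, create edges $p_i\to n_i\to q_i$ and $o_i\to q_i$. Give $p_i$ and $o_i$ score $1$, and $n_i$ score $-1$. Write $x_i$ for the mask entry on $n_i\to q_i$.

For each pair $j$, create edges $n'_j\to q'_j$ and $o'_j\to q'_j$. Give $n'_j$ score $-b_j$ and $o'_j$ score $b_j$. Write $y_j$ for the mask entry on $n'_j\to q'_j$. Join $q_i$ to $n'_j$ by a path of one edge if $x_i$ occurs in $S_j$, and of two edges if $1-x_i$ occurs. Finally, join $q'_j$ to $\rho$ by two paths, of one and four edges. Every walk has at most $2+2+1+4=9$ edges.

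Since $H$ is acyclic, $Q$ is affine in each entry and is maximized at a binary mask. For such a mask, let $Z_k(u)$ be the depth-$k$ logit at $u$. Working toward $\rho$, we obtain
$$Z_1(q_i)\le1-x_i,\qquad Z_2(q_i)\le x_i,\qquad Z_3(n'_j)\le S_j(x),$$
$$Z_1(q'_j)\le b_j(1-y_j),\qquad Z_4(q'_j)\le y_jS_j(x).$$
Each right side is nonnegative, so each bound survives multiplication by the mask weight of a connecting path. Therefore
$$Q(\omega)\le\sum_j\bigl[b_j(1-y_j)+y_jS_j(x)\bigr],$$
with equality when all entries other than the $x_i$ and $y_j$ equal $1$. At the all-ones mask this is $M$. Maximizing over $y$ and then over $x$ gives $M+\Delta$, by (6). ∎

**Part (a).** Let $k=\lfloor(L-1)/5\rfloor$. Take $2k$ copies of $H$, with sinks $\rho_1,\dots,\rho_{2k}$, and give each $\rho_i$ score $-M$. Write $Q_i$ for the function $Q$ of copy $i$.

Join $\rho_{i+1}$ to $\rho_i$ by a path of five edges, with mask weight $\lambda_i$. For $i\le k$, join $\rho_i$ to a new target $v$ by a path of $L-5k$ edges, with mask weight $\eta_i$. The resulting graph is acyclic.

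No walk spends ten steps inside a copy. So a length-$5k$ walk ending at $\rho_i$ either starts at $\rho_{i+k}$, or spends its first five steps in copy $i+k-1$. Thus
$$z=\sum_{i=1}^k\eta_i\,\lambda_i\cdots\lambda_{i+k-2}\bigl(Q_{i+k-1}-M\lambda_{i+k-1}\bigr),$$
where an empty product is $1$. In particular $z_0=0$.

It again suffices to consider binary masks. Term $i$ is at most $\Delta$ if $\lambda_{i+k-1}=1$. If $\lambda_{i+k-1}=0$, it is at most $\Delta+M$, and all later terms vanish because they contain this factor. Hence $z\le k\Delta+M$. Equality holds if we optimize every copy, set $\lambda_{2k-1}=0$, and keep the other paths.

Now add a path of $L$ edges from a new node of score $1$ to $v$. This gives $z_0=1$ and $\mathrm{OPT}=k\Delta+12m+1$. The optima in the two cases of (5) are separated by the factor
$$\frac{k(1/2-2\delta)+12+1/m}{k\delta+12+1/m},$$
which tends to $1+k/24$ as $\delta\to0$ and $m\to\infty$.

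**Part (b).** Let $k=\lfloor L/5\rfloor$. Take one copy of $H$, add a directed five-cycle through $\rho$, and give $\rho$ score $-M'$. Join $\rho$ to $v$ by a path of $L-5k$ edges, with $v=\rho$ if this number is zero. If the cycle and the path have mask weights $\lambda$ and $\eta$, the same count of walks gives
$$z=\eta\,\lambda^{k-1}(Q-M'\lambda).\tag{7}$$

Choose $M'=49m/4$ and $\delta=1/16$. Then $z_0=-m/4$ and $P\ge Q(\mathbf 1)=12m$, so $1<N/P\le49/48$.

In the first case of (5), taking $\lambda=\eta=1$ gives $\mathrm{OPT}\ge m/8$. In the second case $Q\le193m/16$, so (7) is positive only if $\lambda<193/196$. Then $\mathrm{OPT}\le13m(193/196)^{k-1}$. The two bounds differ by a factor $2^{\Omega(L)}$.

**Part (c).** Use (7) with $M'=M$, and add the extra path from part (a), so that $z_0=1$. For a binary mask $\lambda\in\{0,1\}$. Since $k\ge2$, (7) vanishes at $\lambda=0$, so the best binary logit is $\Delta+1$. By (5), the gap exceeds any given constant once $\delta$ is small and $m$ is large. ∎

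### A.7 Proof of Proposition 6.2

**(a)** Take edges $(p,v),(v,v)$ and features $x_v^{(0)}=(1,0)$, $x_p^{(0)}=(0,1)$. For $0<\varepsilon\le1/2$, three ReLU units followed by a linear layer compute
$$f(\alpha,\beta)=\alpha_+-2(\alpha-\varepsilon\beta)_++(\alpha-2\varepsilon\beta)_+.$$
The logit is $\omega^{(2)}_{vv}f(\omega^{(1)}_{vv},\omega^{(1)}_{pv})$, and $z_0=0$.

On $[0,1]^2$ we have $0\le f\le\varepsilon$, with $f(\varepsilon,1)=\varepsilon$, and $f=0$ whenever $\alpha\ge2\varepsilon$. So the layerwise optimum is $\varepsilon$, while every input-level mask gives at most $2\varepsilon^2$.

**(b)** Start from the instance of Theorem 4.3(a). Add $K$ paths of $L$ edges into $v$, each from a new node of score $r/K$, so that $z_0=1$. A layerwise mask with $L$ unit entries keeps only the walk from $p$ and has logit $1$.

An input-level mask whose entries sum to at most $L$ has logit at most $\psi_L(r)+rL/K$. Since $L\ge2$, this tends to zero as first $K$ and then $r$ tend to infinity. ∎
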